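# Normalizing by the Estimated Nadir Objective Vector: Tight Worst-Case Trade-Off Bounds for Three or More Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and Wang's boundary decomposition method (BDNE) estimates the nadir objective vector of the solutions whose trade-offs are at most $\mu$. Trade-offs are measured after normalization, and the normalization is supplied by the estimate itself. We determine how much of the trade-off guarantee can survive this feedback. We ask for a solution set that, when normalized by its own nadir vector, contains every solution with trade-off at most $\mu$ and none with trade-off above $M$.

Consider problems with a fixed number $m\ge3$ of objectives, a compact feasible objective region, and a lower reference point strictly below the ideal objective vector. We prove that the smallest $M$ that works for all such problems is $\exp(\Theta(\mu^{m-2}))$ as $\mu\to\infty$. For three objectives it is $\exp((1+o(1))\mu)$. The lower bounds come from explicit finite problems and apply to every estimation method. The bound $\exp(\Omega(\mu^{m-2}))$ also holds when the lower reference point is the exact ideal vector and the normalizing ranges must be positive. For convex problems, $M=m^2\mu$ suffices.

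## 1 Introduction

We study the multi-objective optimization problem (MOP)

$$\min\ \mathbf f(\mathbf x)=(f_1(\mathbf x),\dots,f_m(\mathbf x))^\intercal\quad\text{s.t.}\quad \mathbf x\in\Omega, \tag{1}$$

with $m\ge3$. Normalization replaces $f_j$ by $(f_j-z_j^{r1})/(z_j^{r2}-z_j^{r1})$, where $\mathbf z^{r1}$ and $\mathbf z^{r2}$ are reference points. Write

$$Y=\{\mathbf f(\mathbf x)-\mathbf z^{r1}:\mathbf x\in\Omega\},\qquad r=\mathbf z^{r2}-\mathbf z^{r1}.$$

Unless stated otherwise, $Y$ is a nonempty compact subset of $(0,\infty)^m$. Thus $\mathbf z^{r1}$ lies strictly below the ideal objective vector, by an arbitrarily small amount. For our purposes this is the same as adding a small constant to each denominator. Inequalities between vectors are componentwise, $\vee$ is the componentwise maximum, and $a^+=\max\{a,0\}$.

**Definition 1.** *Let $r>0$. The **gain** and the **loss** of moving from $z$ to $y$ are*

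$$G_r(z,y)=\max_j\frac{(z_j-y_j)^+}{r_j},\qquad L_r(z,y)=\max_j\frac{(y_j-z_j)^+}{r_j}.$$

*The set of vectors with **trade-off at most $M$** under $r$ is*

$$P_M(r)=\{z\in Y: G_r(z,y)\le M\,L_r(z,y)\text{ for all }y\in Y\}.$$

This is Geoffrion's proper Pareto optimality [5], with constant $M$, in the normalized space. The set $P_M(r)$ is compact and its members are Pareto-optimal.

**Definition 2.** *The **nadir vector** $\operatorname{nad}S$ of a nonempty compact set $S\subseteq Y$ is its componentwise maximum. A member of $S$ that attains one of these maxima is a **critical point** of $S$.*

**Definition 3.** *Let $M\ge\mu\ge1$. A nonempty compact set $S\subseteq Y$ with $r=\operatorname{nad}S>0$ is **$(\mu,M)$-consistent** if*

$$P_\mu(r)\subseteq S\subseteq P_M(r). \tag{2}$$

*Let $\Phi_m(\mu)$ be the infimum of the $M\ge\mu$ for which every nonempty compact $Y\subset(0,\infty)^m$ has such a set.*

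The worst values on a Pareto front may come from solutions that no decision-maker would accept. BDNE [1] therefore lets the user specify a trade-off bound $\mu$. Its guarantee [1, Corollary 3] is that the box below the estimate, called the promising region, contains the solutions that respect this bound. The guarantee concerns a fixed normalization. The implemented algorithm repeatedly replaces $\mathbf z^{r2}$ by its current estimate [1, Section 3.3], and each replacement changes which solutions respect the bound.

Definition 3 describes a successful outcome of any such procedure. In the units set by the final estimate, the promising region contains every solution with trade-off at most $\mu$. Each of its $m$ upper faces is also attained by a solution with trade-off at most $M$. Without this second requirement, any sufficiently large box would do.

One might expect that a constant multiple of $\mu$ suffices for $M$. We show that this is far from true, and we identify the correct growth rate.

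- **Exponential lower bound.** Explicit finite MOPs force $M\ge\exp(\Omega(\mu^{m-2}))$ for each fixed $m\ge3$. For smaller $M$ no consistent set exists, so no solver or update rule can find one.
- **Matching upper bound.** Every compact $Y\subset(0,\infty)^m$ has a consistent set with $M\le\exp(O(\mu^{m-2}))$. The bound is independent of the size and range of $Y$. For $m=3$ we also find the leading constant: $\ln\Phi_3(\mu)/\mu\to1$.
- **Consequences for normalization.** On some finite MOPs, whatever reference point BDNE uses, the normalized ranges of its target set differ by a factor $\Omega(\mu/(\ln\mu)^{1/(m-2)})$. A factor $O(\mu)$ is always achievable. For convex MOPs, $M=m^2\mu$ suffices in (2).

## 2 Related Works

**Nadir Estimation.** Exact methods [3, 4], including the discrete successor of BDNE [2], compute the nadir vector of the entire Pareto front. That front does not depend on the normalization, so no feedback arises. Its critical points, however, may have arbitrarily large trade-offs. The closest work to ours is [1], which combines a trade-off bound with a normalization by the resulting estimate. Our results do not contradict its guarantee for a fixed normalization. They determine how far that guarantee extends to the normalization that the estimate defines.

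**Normalization.** The effects of estimated reference points have mostly been studied experimentally [6, 7], recently also in preference-based optimization [8]. Runtime analyses treat normalization on particular benchmarks [9]. We know of no published upper or lower bound on $\Phi_m$.

**Proof Techniques.** Three classical ideas enter our proofs. A ring of three mutually suppressing components is a standard source of oscillation, as in the repressilator [10]. Optimizing the product of the objectives to obtain a scale-independent point is Nash's device [11]. Our counting lemma uses Seidenberg's labeling proof [13] of the Erdős–Szekeres theorem [12].

## 3 Methodology

This section states the results and explains the ideas behind them. The hard problems are described in Appendix A, and the proofs are in Appendix B.

### 3.1 Problems Without Consistent Sets

**Theorem 1.** *Let $m\ge3$ and let $q\ge2$ be even. There is a set $Y\subset(0,\infty)^m$ of $2q^{m-2}+1$ vectors with the following property. For every $M<2^{q^{m-2}-2}$ and every nonempty $S\subseteq Y$ with $r=\operatorname{nad}S>0$, at least one of the following holds:*

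1. *some $z\in P_{8q}(r)$ has $z_i\ge2r_i$ for some $i$;*
2. *some critical point of $S$ lies outside $P_M(r)$.*

*The same statement holds for a set $Y\subset[0,\infty)^m$ whose ideal vector is exactly $0$.*

So either the estimate misses an acceptable solution by a factor of two, or it rests on a solution with an exponentially large trade-off.

The construction consists of three sequences of vectors, which we call ladders. Along a ladder, one objective grows geometrically while others improve slightly. Each ladder has a guard objective. If the range of the guard is small, the next rung is always acceptable, and the estimate must climb the whole ladder. If that range is large, the ladder's advantage is negligible and it cannot support the estimate. The guard and the objectives $4,\dots,m$ give $m-2$ coordinates for separating rungs, which permits $\Theta(\mu^{m-2})$ rungs.

The three ladders guard one another cyclically. A plain cycle would still allow a compromise in which all three are climbed part of the way. We exclude this by making the lower half of the second ladder very bad in the first objective.

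The phenomenon also occurs in continuous MOPs. Join the vectors of $Y$ by a polygonal path that goes from each $y$ to the next vector $y'$ through $y\vee y'$. Every added vector is dominated by an original one, so no set $P_M(r)$ changes. The resulting MOP has one decision variable and the same consistent sets.

### 3.2 Existence of Consistent Sets

**Theorem 2.** *For all $m\ge3$ and $\mu\ge1$,*

$$\Phi_m(\mu)\le 2^{\,6(m-1)(4\mu)^{m-2}}.$$

Taking $q=2\lfloor\mu/16\rfloor$ in Theorem 1 gives the main conclusion.

**Corollary 1.** *For every fixed $m\ge3$, $\ \ln\Phi_m(\mu)=\Theta(\mu^{m-2})$ as $\mu\to\infty$.*

The proof of Theorem 2 repeatedly adds an acceptable vector that lies well outside the current box. The new vector must improve on each earlier one in some objective. If the new vectors are all negligible in one objective, only $m-2$ objectives remain for these improvements, and a counting argument limits the growth of the box. After greater growth, the new vectors alone support every coordinate. We can then discard the old ones and restart with a larger volume.

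**Theorem 3.** *As $\mu\to\infty$, $\ \Phi_3(\mu)=\exp((1+o(1))\mu)$.*

To obtain the constant, we use finer ladders in the lower bound and replace restarts by a sliding window in the upper bound.

### 3.3 Consequences for BDNE and for Convex Problems

For $r,r'>0$, define the **distortion**

$$D(r,r')=\frac{\max_j r'_j/r_j}{\min_j r'_j/r_j}.$$

It is symmetric in its arguments. Normalization by $r$ gives all objectives of $S$ the same range, measured from $\mathbf z^{r1}$, exactly when $D(r,\operatorname{nad}S)=1$.

With $r$ fixed, BDNE targets the nadir vector of the cone-optimal set. By Property 5 in Appendix B.1, the closure $S$ of that set satisfies

$$P_\mu(r)\subseteq S\subseteq P_{\bar\mu}(r),\qquad \bar\mu=(m-1)(\mu+1). \tag{3}$$

**Corollary 2.** *Let $m\ge3$ and $\mu\ge m-1$.*

1. *Every $Y$ has an $r>0$ such that $D(r,\operatorname{nad}S)\le\bar\mu+1$ for all compact $S$ satisfying (3).*
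2. *There is a finite $Y$ such that, for all $r>0$ and all $S$ satisfying (3),*
$$D(r,\operatorname{nad}S)\ge c_m\,\mu/(\ln\mu)^{1/(m-2)},$$
*where $c_m>0$ depends only on $m$.*

The second part holds for every $r$. Damping the update, averaging past estimates, or starting from the true nadir vector therefore cannot avoid it.

**Theorem 4.** *If $Y+[0,\infty)^m$ is convex, then $Y$ has a $(\mu,m^2\mu)$-consistent set for every $\mu\ge1$.*

The exponential loss thus requires nonconvexity.

## 4 Numerical Values

The experiments in [1] use $\mu=100$ and $m\in\{3,5,8\}$. Table 1 evaluates Theorem 1 for these settings, with $q=12$.

Table 1: Proven lower bounds for $\mu=100$.

| $m$ | Number of objective vectors | No $(100,M)$-consistent set exists for |
|---|---|---|
| 3 | 25 | $M<2^{10}$ |
| 5 | 3,457 | $M<2^{1726}$ |
| 8 | 5,971,969 | $M<2^{2985982}$ |

## 5 Conclusion, Limitation, and Future Work

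**Conclusion.** When a nadir estimate sets its own normalization, a trade-off bound $\mu$ must in the worst case be relaxed to $\exp(\Theta(\mu^{m-2}))$. This relaxation is also sufficient.

**Limitation and Future Work.** The upper bounds assume that $\mathbf z^{r1}$ is strictly below the ideal vector, and they give no bound on running time. The hard problems span exponentially many scales in the sense that their largest and smallest values have an exponentially large ratio. This is unavoidable (Remark 1), and we do not claim that such problems are typical. The leading constant for $m\ge4$ and the logarithmic gap in Corollary 2 remain open.

## References

[1] R. Zheng and Z. Wang. Boundary decomposition for nadir objective vector estimation. *NeurIPS*, 2024.

[2] R. Zheng and Z. Wang. Boundary decomposition for finding nadir objective vector in multi-objective discrete optimization. *AAAI*, 2025.

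[3] M. Ehrgott and D. Tenfelde-Podehl. Computation of ideal and nadir values and implications for their use in MCDM methods. *European Journal of Operational Research*, 151, 2003.

[4] G. Kirlik and S. Sayın. Computing the nadir point for multiobjective discrete optimization problems. *Journal of Global Optimization*, 62, 2015.

[5] A. M. Geoffrion. Proper efficiency and the theory of vector maximization. *Journal of Mathematical Analysis and Applications*, 22, 1968.

[6] H. Ishibuchi, K. Doi, and Y. Nojima. On the effect of normalization in MOEA/D for multi-objective and many-objective optimization. *Complex & Intelligent Systems*, 3, 2017.

[7] L. He, H. Ishibuchi, A. Trivedi, H. Wang, Y. Nan, and D. Srinivasan. A survey of normalization methods in multiobjective evolutionary algorithms. *IEEE Transactions on Evolutionary Computation*, 25, 2021.

[8] R. Mogami and R. Tanabe. Effects of objective normalization on regions of interest in preference-based evolutionary multi-objective optimization. arXiv:2606.16382, 2026.

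[9] S. Wietheger and B. Doerr. A mathematical runtime analysis of the Non-dominated Sorting Genetic Algorithm III (NSGA-III). *IJCAI*, 2023.

[10] M. B. Elowitz and S. Leibler. A synthetic oscillatory network of transcriptional regulators. *Nature*, 403, 2000.

[11] J. F. Nash. The bargaining problem. *Econometrica*, 18, 1950.

[12] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2, 1935.

[13] A. Seidenberg. A simple proof of a theorem of Erdős and Szekeres. *Journal of the London Mathematical Society*, 34, 1959.

## A Test Problems with Cyclic Ladders

Both lower bounds use the following template. Let $H\ge2$, and let

$$Y=\{o\}\cup A\cup B'\cup B''\cup C\subset[0,\infty)^m$$

be finite, with $A$, $B''$ and $C$ nonempty. The first three coordinates are as follows.

| | $z_1$ | $z_2$ | $z_3$ |
|---|---|---|---|
| $o$ | $1$ | $1$ | $1$ |
| $A$ | $\ge2$ | $<1$ | $1$ |
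| $B'$ | $\ge H$ | $\ge2$ | $<1$ |
| $B''$ | $1$ | $\ge H$ | $<1$ |
| $C$ | $<1$ | $1$ | $\ge2$ |

The **ladders** are $A$, $B=B'\cup B''$ and $C$, and their members are **rungs**. Their **climbing coordinates** are $1,2,3$ and their **guards** are $2,3,1$, respectively. The **height** of a rung is its value in the climbing coordinate. Let $T_1,T_2,T_3$ be the largest heights in the three ladders. Note that every vector outside a ladder has value at least $1$ in that ladder's guard.

We call $Y$ **$H$-cyclic** if, in addition:

- $o_k\le z_k\le1$ for all $z\in Y$ and $k\ge4$;
- $T_1\ge H$ and $T_3\ge H$;
- some $b^*\in B''$ satisfies $T_2\ge Hb_2^*$, and $b^*_k\le z_k$ for all $z\in B'$ and $k\ne2$.

**Lemma 1.** *Let $Y$ be $H$-cyclic, let $S\subseteq Y$ be nonempty with $r=\operatorname{nad}S>0$, and let $M<H/2$. Suppose that*

$$
\begin{aligned}
r_2\le1&\ \Longrightarrow\ r_1\ge T_1, &&\text{(I1)}\\
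r_3\le1\text{ and }r_1\ge H&\ \Longrightarrow\ r_2\ge T_2, &&\text{(I2)}\\
r_1\le1&\ \Longrightarrow\ r_3\ge T_3. &&\text{(I3)}
\end{aligned}
$$

*Then some critical point of $S$ lies outside $P_M(r)$.*

*Proof.* Suppose that all critical points lie in $P_M(r)$. Call $z\in S$ a *witness for $k$* if $z_k=r_k>1$. In that case $z_k\ge2$, so $G_r(z,y)\ge1/2$ whenever $y_k=1$. Witnesses for $1$, $2$ and $3$ lie in $A\cup B'$, $B$ and $C$, respectively. Since $M/H<1/2$, two exclusions follow.

(a) A ladder whose guard $j$ has $r_j\ge H$ contains no witness, because each of its rungs has $L_r(z,o)\le1/H$.

(b) If $r_2\ge T_2$, then $B'$ contains no witness for $1$. Indeed, $b_1^*=1$ and $L_r(z,b^*)\le b_2^*/r_2\le1/H$ for $z\in B'$.

Suppose first that $r_1\ge H$. By (a), $C$ contains no witness, so $r_3\le1$. Then (I2) gives $r_2\ge T_2\ge H$. By (a) and (b) there is no witness for $1$, which contradicts $r_1\ge H$.

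Suppose next that $r_1<H$, so that $S\cap B'=\emptyset$. By (I1), $r_2>1$. A witness $w$ for $2$ therefore exists and lies in $B''$, which gives $r_2\ge H$. By (a), $A$ contains no witness, so $r_1\le1$. Then (I3) gives $r_3\ge H$, and (a) excludes $w$. $\square$

## B Proofs

### B.1 Basic Properties

Write $V(r)=\prod_j r_j$, and let $p$ minimize $V$ over $Y$.

**Property 1.** *$P_M(r)\subseteq P_{M\cdot D(r,r')}(r')$.*

*Proof.* We have $G_{r'}\le G_r/\min_j(r'_j/r_j)$ and $L_{r'}\ge L_r/\max_j(r'_j/r_j)$. $\square$

**Property 2.** *If $z$ minimizes $\sum_jv_jy_j/r_j$ over $y\in Y$, with $v\in[1,\Lambda]^m$, then $z\in P_{(m-1)\Lambda}(r)$. In particular, $p\in P_{m-1}(p)$.*

*Proof.* If $z_i>y_i$, then

$$\frac{z_i-y_i}{r_i}\le\sum_{j\ne i}v_j\frac{y_j-z_j}{r_j}\le(m-1)\Lambda\, L_r(z,y).$$

For the second claim, the AM–GM inequality gives $\sum_jy_j/p_j\ge m$ for all $y\in Y$, with equality at $p$. $\square$

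**Property 3.** *Let $z\in P_\nu(r)$ have $z_i=gr_i$ with $g>1$, and let $y\in Y$ satisfy $y\le r$. Then some $j\ne i$ satisfies*

$$y_j-z_j\ge(g-1)r_j/\nu. \tag{4}$$

*In particular, $g<\nu+1$.*

*Proof.* Since $G_r(z,y)\ge g-1$, we have $L_r(z,y)\ge(g-1)/\nu>0$. The loss is not attained at $i$, because $y_i<z_i$. The last claim follows from $y_j-z_j<r_j$. $\square$

**Property 4.** *Let $K>1$ and $M\ge K\mu$. Let $S_0\subseteq Y$ be finite and nonempty, and put $r=\operatorname{nad}S_0$. Suppose that $S_0\subseteq P_M(r)$ and that every $z\in P_{K\mu}(r)$ satisfies $z\le Kr$. Then $S=S_0\cup P_{K\mu}(r)$ is $(\mu,KM)$-consistent.*

*Proof.* The vector $r'=\operatorname{nad}S$ lies between $r$ and $Kr$. Property 1 gives

$$P_\mu(r')\subseteq P_{K\mu}(r)\subseteq S\subseteq P_M(r)\subseteq P_{KM}(r').\qquad\square$$

Put $\kappa=1/((m-1)\mu)$ and $d_j=(y_j-z_j)/r_j$. With the parameter choice of [1], $y$ **cone-dominates** $z$ in the normalized space exactly when $y\ne z$ and $d_j+\kappa\sum_kd_k\le0$ for all $j$. A vector is **cone-optimal** if no member of $Y$ cone-dominates it. The first part of the next property is also contained in [1, Theorem 3].

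**Property 5.** *Every member of $P_\mu(r)$ is cone-optimal, and every cone-optimal vector lies in $P_{\bar\mu}(r)$.*

*Proof.* Write $G=G_r(z,y)$ and $L=L_r(z,y)$. Let $y$ cone-dominate $z$. If $L=0$, then $G>0$. If $L>0$, then

$$0\ge L+\kappa\sum_kd_k\ge(1+\kappa)L-\kappa(m-1)G.$$

In both cases $G>\mu L$. Conversely, if $G>\bar\mu L$, then for every $j$,

$$d_j+\kappa\sum_kd_k\le L+\kappa\big((m-1)L-G\big)=\kappa(\bar\mu L-G)<0.\qquad\square$$

### B.2 Proof of Theorem 1

Let $n=q^{m-2}/2$, $h_t=2\cdot4^{t-1}$ and $H=h_n$. List the grid

$$\Big\{1-\tfrac1{2q},\ 1-\tfrac2{2q},\ \dots,\ \tfrac12\Big\}^{m-2}$$

in decreasing lexicographic order as $(u_t,v_t)$, $t=1,\dots,2n$. Here $u_t$ is the first entry and $v_t$ consists of the other $m-3$ entries. Define

$$
\begin{aligned}
o&=(1,1,1,\tfrac12,\dots,\tfrac12),\\
A&=\{(h_t,u_t,1,v_t):1\le t\le n\},\\
B'&=\{(H,h_t,u_t,v_t):1\le t<n\},\\
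B''&=\{(1,h_t,u_t,v_t):n\le t\le2n\},\\
C&=\{(u_t,1,h_t,v_t):1\le t\le n\}.
\end{aligned}
$$

There are $4n+1$ vectors. Let $b^*$ be the rung of $B''$ with $t=n$. Its label $(u_n,v_n)=(\frac34,\frac12,\dots,\frac12)$ is componentwise at most every earlier label. Also $T_2=4^nH\ge H^2$. Hence $Y$ is $H$-cyclic, and $H/2=2^{q^{m-2}-2}$.

For the version with ideal vector $0$, replace the guard entry of the top rung of each ladder by $0$, and set $o_k=0$ for $k\ge4$. The set remains $H$-cyclic. In both versions every nonzero entry is at least $1/2$, so $r>0$ implies $r_k\ge1/2$ for all $k$. The rest of the proof covers both versions.

If (I1)–(I3) hold, Lemma 1 gives the second alternative. Otherwise, some ladder with climbing coordinate $i$ and guard $j$ has $r_j\le1$ and $r_i<T_i$. If this ladder is $B$, then also $r_1\ge H$.

Let $z$ be its lowest rung with $z_i>r_i$. Either $r_i\in[\frac12,1]$, or $r_i$ is one of the numbers $h_t$. Therefore $2r_i\le z_i\le4r_i$. Every other coordinate of $z$ satisfies $z_k\le1\le2r_k$, except possibly $z_1=H\le r_1$ when $z\in B'$. Thus $G_r(z,y)\le4$ for all $y\in Y$.

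We claim that $L_r(z,y)\ge1/(2q)$ for every $y\ne z$.

- If $y$ is outside the ladder, then $y_j-z_j\ge1/(2q)$ and $r_j\le1$.
- If $y$ is a lower rung, its label is lexicographically larger. Hence $y_k-z_k\ge1/(2q)$ for some $k\in\{j,4,\dots,m\}$, and $r_k\le1$.
- If $y$ is a higher rung, then $y_i-z_i\ge3z_i>r_i$.

So $z\in P_{8q}(r)$, which is the first alternative. $\square$

### B.3 Proof of Theorem 2

Set

$$\nu=2\mu,\qquad N=(m-1)(2\nu)^{m-2},\qquad \Gamma=4^N.$$

Since $\Gamma\ge2^{4(m-1)\nu}$, we have $\Gamma\ge2\nu^m$ and $\Gamma\ge2\nu^2(\nu+1)$.

Let $S^0\subseteq Y$ be finite and nonempty, and put $r^0=\operatorname{nad}S^0$. An **ascent** from $S^0$ is a sequence $z^1,\dots,z^\ell$ such that

$$z^t\in P_\nu(r^{t-1}),\qquad g_t:=\max_i z_i^t/r_i^{t-1}>2,\qquad r^t=r^{t-1}\vee z^t.$$

Fix an index attaining the maximum and call it the **type** of step $t$. Property 3 gives $g_t<\nu+1$. Moreover, $r^{t-1}\le r^t\le g_tr^{t-1}$.

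**Lemma 2.** *If some coordinate $k$ satisfies $z_k^t\le r_k^0/\nu$ for all $t$, then $\prod_tg_t\le\Gamma$.*

*Proof.* No step has type $k$. Fix $i\ne k$ and $x\in[2,\nu+1]$, and consider the steps of type $i$ with $g_t>x$. For two such steps $s<t$, Property 3 provides $j\ne i$ with

$$z_j^s-z_j^t>(x-1)r_j^{t-1}/\nu.$$

The hypothesis excludes $j=k$. Color the pair $(s,t)$ with one such $j$. At most $m-2$ colors occur.

Let $t_1<\dots<t_a$ be a path whose consecutive pairs all have color $j$. Since $r_j^{t-1}\ge z_j^{t_1}$ for $t>t_1$, summation gives

$$z_j^{t_1}>z_j^{t_1}-z_j^{t_a}\ge(a-1)(x-1)z_j^{t_1}/\nu.$$

Hence $a<1+\nu/(x-1)\le2\nu/(x-1)$.

Label each step by recording, for each color, the largest number of steps in a path of that color ending there. If $(s,t)$ has color $j$, the entry for $j$ is larger at $t$ than at $s$. So the labels are distinct, and there are at most $(2\nu/(x-1))^{m-2}$ such steps.

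Let $n(x)$ be the number of all steps with $g_t>x$. Summing over $i$ gives $n(x)\le N/(x-1)$. Therefore

$$\sum_t\ln g_t=n(2)\ln2+\int_2^{\nu+1}\frac{n(x)}x\,dx\le N\ln2+N\int_2^\infty\frac{dx}{x(x-1)}=N\ln4.\qquad\square$$

Put $M_0=\nu^2(\nu+1)\Gamma$. Let $\mathcal F$ be the family of nonempty finite sets $S\subseteq Y$ with $S\subseteq P_{M_0}(\operatorname{nad}S)$. It contains $\{p\}$ by Property 2. Since $Y$ is bounded, we can choose $S^0\in\mathcal F$ with

$$V(\operatorname{nad}S^0)>\tfrac12\sup_{S\in\mathcal F}V(\operatorname{nad}S). \tag{5}$$

Extend an ascent from $S^0$ until $\prod_tg_t$ first exceeds $\Gamma$ or no further step exists. This takes finitely many steps, because each $g_t>2$.

Suppose that $\prod_tg_t>\Gamma$. Then $r^\ell\le(\nu+1)\Gamma r^0$. Let $S'=\{z^1,\dots,z^\ell\}$ and $r'=\operatorname{nad}S'$. Lemma 2 gives $r'\ge r^0/\nu$. As $r^\ell=r^0\vee r'$, it follows that

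$$r^\ell/\nu\le r'\le r^\ell.$$

Hence $D(r^{t-1},r')\le\nu(\nu+1)\Gamma$ for every $t$, and Property 1 gives $S'\in\mathcal F$. Step $t$ multiplies $V$ by at least $g_t$, so

$$V(r')\ge\nu^{-m}V(r^\ell)>\nu^{-m}\,\Gamma\, V(r^0)\ge2V(r^0).$$

This contradicts (5).

Thus the ascent cannot be extended, and $r^\ell\le\Gamma r^0$. Every $z\in P_\nu(r^\ell)$ satisfies $z\le2r^\ell$. By Property 1,

$$S^0\cup\{z^1,\dots,z^\ell\}\subseteq P_{\Gamma M_0}(r^\ell).$$

Property 4 with $K=2$ yields a $(\mu,2\Gamma M_0)$-consistent set. Finally,

$$2\Gamma M_0\le\Gamma^3=2^{6(m-1)(4\mu)^{m-2}}.\qquad\square$$

**Remark 1.** Suppose that $\mu\ge m-1$ and that each coordinate varies over $Y$ by a factor of at most $R$. A maximal ascent from $\{p\}$ has $r^\ell\le Rr^0$. Properties 1, 2 and 4 then give a $(\mu,4\mu R)$-consistent set. Hence any problem that forces an exponentially large $M$ has an exponentially large $R$.

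### B.4 Proof of Theorem 3

**Lower bound.** Fix an integer $b\ge5$, and put $\eta=1/b$ and $\delta=\eta\ln2$. Let $\mu$ be large in terms of $b$. Set

$$n=\Big\lfloor\frac{(1-4\eta)e^{-\delta}\mu}{\ln2}\Big\rfloor,\qquad H=2^n,\qquad\gamma=\frac2{\eta\mu}\le\eta,\qquad u_t=1-3\eta-\frac{t\delta e^\delta}\mu.$$

For $0\le t\le bn$ we have $u_t\ge\eta$. Let $o=(1,1,1)$ and, with $t$ in this range,

$$A=\{(2e^{\delta t},u_t,1)\},\qquad B''=\{(1,2He^{\delta t},u_t)\},\qquad C=\{(u_t,1,2e^{\delta t})\}.$$

The rectangle $[1-2\eta,1-\eta]\times[\frac12,1]$ contains $\Omega_\eta(\mu^2)$ points of $(\gamma\mathbb Z)^2$, whereas $n=O(\mu)$. Choose $n$ of them, $(w_t,x_t)$ for $1\le t\le n$, in decreasing lexicographic order. Put

$$B'=\{(2Hx_t,2^t,w_t):1\le t\le n\}.$$

Then $T_1=T_3=2H$ and $T_2=2H^2$. With $b^*=(1,2H,1-3\eta)$, the set $Y$ is $H$-cyclic. All its entries are at least $\eta$.

Let $S$ be $(\mu,M)$-consistent and put $r=\operatorname{nad}S$. Suppose that one of (I1)–(I3) fails. As before, a ladder with climbing coordinate $i$ and guard $j$ has $r_j\le1$ and $r_i<T_i$, with $r_1\ge H$ if the ladder is $B$. Let $z$ be its lowest rung with $z_i>r_i$. We show that $z\in P_\mu(r)$.

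Each ladder starts at height $2$, and consecutive heights have ratio at most $2$. Hence $z_i\le2\max\{1,r_i\}$. Every other entry of $z$ is at most $1$, except that $z_1\le2H\le2r_1$ when $z\in B'$. So $G_r(z,y)\le2/\eta=\mu\gamma$ for all $y$. In each of the following cases $L_r(z,y)\ge\gamma$, which suffices.

- If $y$ is outside the ladder, or if $z\in B''$ and $y\in B'$, then $y_j-z_j\ge\eta$.
- If $z\in B'$ and $y$ is a higher rung of $B$, then $y_2-z_2\ge z_2>r_2$.
- If $z\in B'$ and $y$ is a lower rung, then $y_3-z_3\ge\gamma$ or $y_1-z_1\ge2H\gamma$. Here $r_3\le1$ and $r_1\le2H$.

It remains to treat $z$ and $y$ in the same one of $A$, $B''$, $C$. Let their indices be $t$ and $s$. They differ only in coordinates $i$ and $j$. If $s<t$, then $r_i\ge e^{-\delta}z_i$ by the choice of $z$, and

$$G_r(z,y)\le e^\delta\big(1-e^{-\delta(t-s)}\big)\le\delta e^\delta(t-s)=\mu(u_s-u_t)\le\mu L_r(z,y).$$

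If $s>t$, then for large $\mu$,

$$G_r(z,y)\le\frac{\delta e^\delta(s-t)}{\eta\mu}\le\delta(s-t)\le e^{\delta(s-t)}-1\le L_r(z,y).$$

Thus $z\in P_\mu(r)\subseteq S$, which contradicts $z_i>r_i$. So (I1)–(I3) hold, and Lemma 1 gives $M\ge2^{n-1}$. Consequently

$$\liminf_{\mu\to\infty}\frac{\ln\Phi_3(\mu)}\mu\ge(1-4\eta)e^{-\delta}.$$

The right side tends to $1$ as $b\to\infty$.

**Upper bound.** Fix $\eta\in(0,\frac12]$, and let $\mu$ be large in terms of $\eta$ alone. Set

$$\nu=(1+\eta)\mu,\quad\rho=\nu/\eta,\quad\lambda=\ln\rho,\quad\Delta=\eta\nu,\quad T=\nu+\Delta+3\lambda,\quad\beta=\rho^{(2T+\lambda)/\Delta}.$$

Note that $\ln\beta=O_\eta(\ln\mu)$.

Start with $z^0=p$ and $\sigma_0=0$. At time $t$, define the window and its nadir vector by

$$W_t=\{s\in\{0,\dots,t\}:\sigma_t-\sigma_s\le T\},\qquad r^t=\operatorname{nad}\{z^s:s\in W_t\}.$$

Stop if every member of $P_\nu(r^t)$ is at most $(1+\eta)r^t$. Otherwise choose $z^{t+1}\in P_\nu(r^t)$ with

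$$g_{t+1}=\max_iz_i^{t+1}/r_i^t>1+\eta,$$

and put $\sigma_{t+1}=\sigma_t+\ln g_{t+1}$. Types are defined as in B.3.

Property 3 gives $\ln g_t<\ln(\nu+1)\le\lambda$. We also have $r^t\le g_tr^{t-1}$. If $a\in W_b$, then $\{a,\dots,t\}\subseteq W_t$ whenever $a\le t\le b$. In particular, if $a\in W_b$ and $a<t_1<\dots<t_l\le b$, where the steps $t_1,\dots,t_l$ have type $i$, then

$$z_i^{t_l}\ge g_{t_1}\cdots g_{t_l}\,z_i^a. \tag{6}$$

*Claim 1. Let $c\le a<b$, with $c\in W_b$ and $\sigma_b-\sigma_a>\nu+\lambda$. For every coordinate $k$, some $s\in[a,b]$ has $z_k^s\ge z_k^c/\rho$.*

Suppose not. Then $z_k^s<r_k^{t-1}/\rho$ for all $s\in[a,b]$ and $t\in(a,b]$. So no step in $(a,b]$ has type $k$. Moreover, $(g_t-1)/\nu>1/\rho$. Hence, for $a\le s<t\le b$, inequality (4) with $y=z^s$, $z=z^t$ and $r=r^{t-1}$ cannot hold in coordinate $k$.

Let $j$ be the type of step $b$, and let $i$ be the third coordinate. For a step $t\in(a,b]$ of type $j$ and any $s\in[a,t)$, Property 3 must give

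$$z_i^s-z_i^t\ge(g_t-1)\,r_i^{t-1}/\nu\ge(\ln g_t)\,z_i^a/\nu. \tag{7}$$

Sum (7) over the steps of type $j$ in $(a,b]$, taking $s$ to be the preceding such step, or $a$ for the first one. The left side telescopes to less than $z_i^a$. So these steps contribute less than $\nu$ to $\sigma_b-\sigma_a$.

Next, (7) with $(s,t)=(a,b)$ gives $r_i^{b-1}\le\rho z_i^a$. By (6), the steps of type $i$ contribute at most $\lambda$. Thus $\sigma_b-\sigma_a<\nu+\lambda$, a contradiction.

*Claim 2. For all $c\le t$, $\ r^t\ge\rho^{-(\sigma_t-\sigma_c)/\Delta}z^c$.*

Fix a coordinate $k$ and use induction on $t-c$. The claim is immediate if $c\in W_t$. Otherwise, let $a$ be the first index with $\sigma_a\ge\sigma_c+\Delta$. Let $b<t$ be the last index with $\sigma_b\le\sigma_c+T$. Then $\sigma_b-\sigma_a>T-\Delta-2\lambda=\nu+\lambda$. Claim 1 gives $s\in[a,b]$ with $z_k^s\ge z_k^c/\rho$. Since $\sigma_s\ge\sigma_c+\Delta$, the induction hypothesis for $s$ proves the claim.

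Every coordinate of $r^s$ is attained by some $z^c$ with $\sigma_s-\sigma_c\le T$. Claim 2 and the inequality $r^t\le g_tr^{t-1}$ therefore give

$$r^s/\beta\le r^t\le e^{T+\lambda}r^s\qquad\text{whenever }s\le t\text{ and }\sigma_t-\sigma_s\le T+\lambda. \tag{8}$$

*Termination.* Suppose that the process never stops, so that $\sigma_t\to\infty$. Given $s$, let $t$ be the last index with $\sigma_t\le\sigma_s+T$. The steps in $(s,t]$ of some type $i$ contribute at least $(T-\lambda)/3$ to $\sigma_t-\sigma_s$. By (8), the first of them, $t_1$, has $z_i^{t_1}\ge g_{t_1}r_i^s/\beta$. Then (6) gives $r_i^t\ge e^{(T-\lambda)/3}r_i^s/\beta$. Applying (8) to the other two coordinates, we obtain

$$V(r^t)\ge e^{(T-\lambda)/3}\beta^{-3}V(r^s)\ge2V(r^s)$$

for large $\mu$. Repeating this contradicts the boundedness of $Y$.

Let $\ell$ be the stopping time. By (8) and Properties 1 and 2, all $z^s$ with $s\in W_\ell$ lie in $P_{\nu\beta e^{T+\lambda}}(r^\ell)$. Property 4 with $K=1+\eta$ gives

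$$\ln\Phi_3(\mu)\le T+\lambda+\ln\big((1+\eta)\nu\beta\big)=(1+\eta)^2\mu+O_\eta(\ln\mu).$$

Let $\mu\to\infty$ and then $\eta\to0$. $\square$

### B.5 Proof of Corollary 2

By Property 2, $P_\mu(r)$ is nonempty for every $r>0$. Hence so is every $S$ satisfying (3).

For the first part, take $r=p$. Then $p\in S$, so $\operatorname{nad}S\ge r$. Property 3 with $y=p$ gives $\operatorname{nad}S\le(\bar\mu+1)r$.

For the second part, let $q$ be the smallest positive even integer with $2^{q^{m-2}-2}>\mu\bar\mu$. Then $q=O_m((\ln\mu)^{1/(m-2)})$. Take the positive set $Y$ of Theorem 1. Let $S$ satisfy (3), and put $r'=\operatorname{nad}S$. If $D(r,r')\le\mu/(8q)$, Property 1 gives

$$P_{8q}(r')\subseteq P_\mu(r)\subseteq S\subseteq P_{\mu\bar\mu}(r').$$

This contradicts Theorem 1. Hence $D(r,r')>\mu/(8q)$. $\square$

### B.6 Proof of Theorem 4

Let $U=Y+[0,\infty)^m$ and $\Lambda=1+1/\kappa=(m-1)\mu+1$. Since $(m-1)\Lambda<m^2\mu$, we can choose $\epsilon\in(0,1)$ with

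$$(m-1)\frac{\Lambda+\epsilon}{1-\epsilon}\le m^2\mu.$$

Choose a cube $Q=[a,b]^m\supseteq Y$ with $a>0$, and put $\delta=\epsilon/(2b^2)$. For $r\in Q$ and $v\in[1-\epsilon,\Lambda]^m$, let $z(v,r)$ minimize

$$\sum_jv_jy_j/r_j+\delta\|y\|_2^2\qquad\text{over }y\in U.$$

This function is strictly convex, and it is strictly increasing on the positive orthant. The minimizer is therefore unique and lies in $Y$. By compactness of $Y$, it depends continuously on $(v,r)$.

Put $S(r)=\{z(v,r):v\in[1-\epsilon,\Lambda]^m\}$. The map $r\mapsto\operatorname{nad}S(r)$ is continuous from $Q$ to $Q$. Brouwer's theorem gives $r=\operatorname{nad}S(r)$.

By the first-order optimality condition, a vector $z\in Y$ equals $z(v,r)$ exactly when it minimizes

$$\sum_j(v_j+2\delta z_jr_j)\,y_j/r_j\qquad\text{over }y\in U. \tag{9}$$

The weights $v_j+2\delta z_jr_j$ lie in $[1-\epsilon,\Lambda+\epsilon]$. Property 2 gives $S(r)\subseteq P_{m^2\mu}(r)$.

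Conversely, let $z\in P_\mu(r)$. For $y\in U$, put $d_j=(y_j-z_j)/r_j$. The vectors $(d_j+\kappa\sum_kd_k)_j$ form a convex set. By Property 5, this set misses the open negative orthant. Separation provides $\omega\ge0$ with $\sum_j\omega_j=1$ and

$$\sum_j(\omega_j+\kappa)\,d_j\ge0\qquad\text{for all }y\in U.$$

Set $v_j=1+\omega_j/\kappa-2\delta z_jr_j$. Then $v\in[1-\epsilon,\Lambda]^m$ and $z$ minimizes (9). Hence $z\in S(r)$. $\square$
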